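# Robust Directed Tree Approximations Within 5/3 of the Minimax Regret

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider selecting a directed tree approximation for a network of stochastic processes when the directed informations are known only up to confidence intervals. Finding the tree of minimax regret is NP-hard, and the best known efficient guarantee is the factor 2 attained by the point estimates. We reduce this factor to 5/3. For any fixed alphabet, interval width and $\epsilon>0$, a deterministic polynomial-time algorithm attains $5/3+\epsilon$. For intervals of arbitrary widths in a bounded range, a quadratic-time algorithm attains $5/3$ up to an additive term that vanishes per node. The first result extends to ellipsoidal confidence regions at each node and to connected approximations of bounded in-degree. At fixed precision, we also show that the point estimates can lose the full factor 2 and that no polynomial-time approximation scheme exists unless P = NP.**

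## I. Introduction

Large networks of interacting time series, such as neural recordings and asset prices, are often summarized by a directed tree. The tree closest to the network in Kullback-Leibler divergence maximizes the sum of the directed informations on its edges [2], in analogy with the undirected trees of Chow and Liu [3]. When there are many processes and few samples, the data cannot distinguish among many candidate edges.

Quinn, Etesami, Kiyavash and Coleman [1] proposed choosing the tree with the smallest worst-case regret over a set of confidence intervals. They showed that $\mathcal O(\log m)$ samples give intervals of any fixed width for all pairs of $m$ processes. The resulting optimization is NP-hard, which left a choice between branch and bound [4] and the tree built from the point estimates. The latter has at most twice the minimax regret [5], but it ignores the intervals. This raises the question of whether an efficient algorithm can use the intervals to obtain a better guarantee.

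We show that it can. In the fixed-width regime of [1], we obtain the factor $5/3+\epsilon$ in polynomial time. If an additive $o(m)$ is allowed, we obtain $5/3$ for arbitrary widths in $\mathcal O(m^2)$ time, the same order as reading the estimates. No assumption is made on the topology of the network.

The method cuts the point-estimate tree into pieces and forbids cycles only inside each piece. The minimax problem then separates over the pieces. Its solution may have many cycles, but together with the cut tree it always splits into two trees. This one fact bounds both the error of the relaxation and the cost of rounding it.

The factor 2 holds for general combinatorial problems with interval data [5], and for symmetric uncertainty sets [6]. Instance-dependent refinements appear in [7], and special graph classes are treated in [8], [9]. Recently, [10] proved hardness factors of about $1.0026$ for undirected trees and, under the Unique Games Conjecture, $4/3$ for assignment. It still lists 2 as the general upper bound. We know of no published factor below 2 for directed trees, even at fixed precision. Our tools are classical: Edmonds' theorem on disjoint trees [11], also used recently for inverse optimization [12], and the idea of solving small pieces exhaustively after deleting a separator [13].

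Section II states the problem. Section III introduces the relaxation and proves the bound 5/3. Section IV turns the bound into algorithms. Section V gives lower bounds and states what remains open.

## II. Setup

Let $V=\{1,\dots,m\}$, $m\ge2$, index the processes $\mathbf X_1,\dots,\mathbf X_m$. A *parent map* is a function $A:V\to V\cup\{0\}$ with $A(j)\neq j$. Its edges are $A(j)\to j$, and $A(j)=0$ means that $j$ has no parent. The set $\mathcal T$ of *trees* consists of the parent maps with no directed cycle and exactly one parentless node, the root.

A *scenario* $s$ assigns a value $s(i,j)$ to each directed information $\mathrm I(\mathbf X_i\to\mathbf X_j)$. We put $s(0,j)=0$ and

$$W(A,s)\triangleq\sum_{j\in V}s(A(j),j).$$

Let $\hat s$ denote the point estimates and $\mathcal S$ the confidence region.

**Assumption 1.** *$\mathcal S=\mathcal S_1\times\dots\times\mathcal S_m$, where $\mathcal S_j$ is a nonempty compact set of vectors $s(\cdot,j)$ that is symmetric about $\hat s(\cdot,j)$.*

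This includes every product of intervals, with $\hat s$ the midpoints. It also allows one ellipsoid per node, which can account for correlation among the estimates for that node's candidate parents.

The regret of a tree $T$ is

$$R(T)\triangleq\max_{s\in\mathcal S}\ \max_{T'\in\mathcal T}\ \{W(T',s)-W(T,s)\}.$$

Let $T_{\rm rob}$ minimize $R$, and let $R^*=R(T_{\rm rob})$. For intervals, this is problem (8) of [1]. Let $T_{\rm mid}$ be a tree maximizing $W(\cdot,\hat s)$.

The largest loss at node $j$ from using parent $i$ instead of $k$ is

$$g_j(i,k)\triangleq\max_{s\in\mathcal S}\{s(k,j)-s(i,j)\}=\hat s(k,j)-\hat s(i,j)+d_j(i,k),\tag{1}$$

where the last equality defines $d_j$. By symmetry of $\mathcal S_j$, we have $d_j(i,k)=d_j(k,i)\ge0$. Let

$$L\triangleq\max_{j,i,k}g_j(i,k).$$

For a finite alphabet $\mathsf X$, the empirical estimates of [1] lie in $[0,\log|\mathsf X|]$ and the intervals have a common half-width $\delta$. In that case

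$$L\le\log|\mathsf X|+2\delta,\qquad d_j(i,k)\ge\delta\quad\text{for } i\ne k.\tag{2}$$

For any two parent maps, define

$$G(A,B)\triangleq\max_{s\in\mathcal S}\{W(B,s)-W(A,s)\}=\sum_{j\in V}g_j(A(j),B(j)).\tag{3}$$

The second equality holds because $\mathcal S$ is a product. Thus $R(T)=\max_{T'\in\mathcal T}G(T,T')$ and $G(A,A)=0$. Moreover,

$$G(A,A'')\le G(A,A')+G(A',A''),\tag{4}$$

$$G(A,B)\le L\,\bigl|\{j:A(j)\ne B(j)\}\bigr|.\tag{5}$$

The analysis depends on the number $\alpha\triangleq G(T_{\rm mid},T_{\rm rob})$. It satisfies

$$\alpha\le G(T_{\rm rob},T_{\rm mid})\le R^*,\tag{6}$$

$$R(T_{\rm mid})\le R^*+\alpha.\tag{7}$$

Here (6) uses (1), the symmetry of $d_j$, and $W(T_{\rm mid},\hat s)\ge W(T_{\rm rob},\hat s)$, while (7) uses (4). Together they give the known factor 2. We will construct a second tree whose guarantee improves as $\alpha$ grows.

Running times count arithmetic operations and evaluations of $g_j$. Any sum $\sum_jw_j(T(j))$ can be maximized or minimized over $\mathcal T$ by a maximum weight directed spanning tree (MWDST) computation in $\mathcal O(m^2)$ time [14]. To leave the root free, add $0$ as a node and put a large penalty on its outgoing edges. In particular, $R(T)$ can be computed in $\mathcal O(m^2)$ time.

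## III. Relaxed Trees

In this section, we enlarge $\mathcal T$ to a family with a product structure and compare the two minimax problems.

### A. Cutting the point-estimate tree

Let $r$ be the root of $T_{\rm mid}$. A *cut set* is any $Z\subseteq V$ containing $r$. Its *pieces* are the node sets of the connected components left when $Z$ is deleted from $T_{\rm mid}$.

The family $\mathcal F_Z$ of *relaxed trees* consists of the parent maps $F$ such that

1. $r$ is the only node without a parent;
2. $F(z)=r$ for every $z\in Z\setminus\{r\}$;
3. no directed cycle of $F$ lies within a single piece.

Cycles that visit two or more pieces are allowed.

Given a tree $T$, form $T^Z$ as follows. Remove the parent of $r$, if it has one. Then make $r$ the parent of every node of $Z\setminus\{r\}$, and of the root of $T$ if that root is not $r$. Following parents from any node now leads to $r$, so $T^Z$ is a tree and belongs to $\mathcal F_Z$. At most $|Z|+1$ parents have changed. By (5),

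$$G(T,T^Z)\le\kappa_Z,\qquad G(T^Z,T)\le\kappa_Z,\qquad\text{where }\kappa_Z\triangleq(|Z|+1)L.\tag{8}$$

Write $M\triangleq T_{\rm mid}^Z$. It agrees with $T_{\rm mid}$ outside $Z$.

### B. Splitting into two trees

An edge *enters* a set $X$ if its head is in $X$ and its tail is not. We use the following theorem of Edmonds [11].

**Lemma 1.** *A directed multigraph on $V$ contains two edge-disjoint spanning trees rooted at $r$ if and only if every nonempty $X\subseteq V\setminus\{r\}$ is entered by at least two edges.*

**Lemma 2.** *For every $F\in\mathcal F_Z$, there are trees $T_1,T_2$ such that, for every parent map $A$,*

$$G(A,T_1)+G(A,T_2)=G(A,F)+G(A,M),\tag{9}$$

$$G(T_1,A)+G(T_2,A)=G(F,A)+G(M,A).\tag{10}$$

*Proof.* Form the multigraph with the edges of $F$ and of $M$, keeping both copies of any common edge. Let $X\subseteq V\setminus\{r\}$ be nonempty. We check that two edges enter $X$.

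If $X$ contains some $z\in Z$, then both copies of $r\to z$ enter $X$.

Now suppose that $X\cap Z=\emptyset$. For each piece $C$ that meets $X$, take a node of $X\cap C$ of least depth in $T_{\rm mid}$. Its parent in $M$ lies in $Z$ or in $C\setminus X$. So $M$ has at least one edge entering $X$ for each piece that $X$ meets. This suffices if $X$ meets two pieces.

Otherwise $X$ lies within one piece. Then an edge of $F$ also enters $X$. If none did, every node of $X$ would have its $F$-parent in $X$, and $F$ would have a cycle within that piece.

Lemma 1 gives edge-disjoint trees $T_1,T_2$ rooted at $r$. Each $j\neq r$ has exactly two incoming edges in the multigraph, so $\{T_1(j),T_2(j)\}=\{F(j),M(j)\}$ as multisets. Summing over $j$ in (3) gives (9) and (10). □

### C. Regret bounds

For $F\in\mathcal F_Z$, define the score

$$\Phi_Z(F)\triangleq\max_{B\in\mathcal F_Z}G(F,B)+\tfrac12G(M,F)+\kappa_Z.\tag{11}$$

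The first term is the regret of $F$ among relaxed trees. The second term will pay for replacing $F$ by the tree

$$T_F\triangleq\arg\min_{T\in\mathcal T}G(T,F).\tag{12}$$

By (3), computing $T_F$ is a single MWDST problem.

**Lemma 3.** *For every cut set $Z$ and every $F\in\mathcal F_Z$, we have $R(T_F)\le\Phi_Z(F)$.*

*Proof.* Taking $A=F$ in (10) gives $G(T_1,F)+G(T_2,F)=G(M,F)$. Hence $G(T_F,F)\le\frac12G(M,F)$. For any tree $T$,

$$
\begin{aligned}
G(T_F,T)&\le G(T_F,F)+G(F,T^Z)+G(T^Z,T)\\
&\le\tfrac12G(M,F)+\max_{B\in\mathcal F_Z}G(F,B)+\kappa_Z,
\end{aligned}
$$

by (4), (8) and $T^Z\in\mathcal F_Z$. Maximizing over $T$ finishes the proof. □

The maximum in (11) includes competitors with cycles, so it could be much larger than a true regret. Lemma 2 controls this as well.

**Lemma 4.** *For every cut set $Z$,*

$$\Phi_Z(T_{\rm rob}^Z)\le2R^*-\tfrac12\alpha+4\kappa_Z.$$

*Proof.* Let $B\in\mathcal F_Z$, and apply Lemma 2 to $B$. The resulting $T_1,T_2$ are trees, so (9) with $A=T_{\rm rob}$ gives

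$$G(T_{\rm rob},B)+G(T_{\rm rob},M)\le2R^*.\tag{13}$$

By (6), (4) and (8),

$$\alpha\le G(T_{\rm rob},T_{\rm mid})\le G(T_{\rm rob},M)+\kappa_Z.\tag{14}$$

Combining (4), (8), (13) and (14),

$$G(T_{\rm rob}^Z,B)\le\kappa_Z+G(T_{\rm rob},B)\le2R^*-\alpha+2\kappa_Z.\tag{15}$$

Also,

$$G(M,T_{\rm rob}^Z)\le G(M,T_{\rm mid})+\alpha+G(T_{\rm rob},T_{\rm rob}^Z)\le\alpha+2\kappa_Z.\tag{16}$$

Substituting (15) and (16) into (11) gives the claim. □

**Theorem 1.** *Under Assumption 1, let $Z,Z'$ be cut sets, and let $F\in\mathcal F_{Z'}$ satisfy $\Phi_{Z'}(F)\le\Phi_Z(T_{\rm rob}^Z)$. Then*

$$\min\{R(T_{\rm mid}),R(T_F)\}\le\tfrac53R^*+\tfrac83\kappa_Z.$$

*Proof.* The minimum is at most $\frac13R(T_{\rm mid})+\frac23R(T_F)$. By (7) and Lemmas 3 and 4, this is at most

$$\tfrac13(R^*+\alpha)+\tfrac23\left(2R^*-\tfrac12\alpha+4\kappa_Z\right)=\tfrac53R^*+\tfrac83\kappa_Z.\qquad\square$$

## IV. Algorithms

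To apply Theorem 1, we need a relaxed tree with a small score. The score separates over the pieces, as follows.

For $C\subseteq V\setminus\{r\}$, a *local map* on $C$ is a function $f:C\to V$ with $f(j)\ne j$ and no directed cycle within $C$. Choosing $F\in\mathcal F_Z$ is the same as choosing a local map independently on each piece. Therefore

$$\Phi_Z(F)=\kappa_Z+\sum_{\text{pieces }C}\phi_C(F|_C),\tag{17}$$

where, with $h$ ranging over the local maps on $C$,

$$\phi_C(f)\triangleq\max_h\sum_{j\in C}g_j(f(j),h(j))+\frac12\sum_{j\in C}g_j(T_{\rm mid}(j),f(j)).\tag{18}$$

The function $\phi_C$ depends on $C$ but not otherwise on $Z$.

The maximum in (18) is an MWDST problem on $C$ together with one root that represents $V\setminus C$. An edge $k\to j$ within $C$ has weight $g_j(f(j),k)$. The edge from the root to $j$ has weight $\max_{k\in V\setminus C}g_j(f(j),k)$.

We also need a standard way of cutting a tree.

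**Lemma 5.** *Suppose that $t$ nodes of $T_{\rm mid}$ are marked, and let $b\ge1$ be an integer. In $\mathcal O(m)$ time one can find at most $t/b$ nodes whose deletion leaves at most $b$ marked nodes in each component.*

*Proof.* Process the nodes from the leaves upward. If the remaining subtree of the current node contains more than $b$ marked nodes, select that node and discard the subtree. Each selection discards more than $b$ marked nodes. Each final component is the remaining subtree of a node that was not selected, so it contains at most $b$. □

### A. A multiplicative guarantee

The error $\kappa_Z$ must be small compared with $R^*$, which can be much smaller than $m$. We therefore allow large pieces, restrict the number of parents changed in each, and choose $Z$ by dynamic programming.

Let $D(u)$ be the set consisting of $u$ and its descendants in $T_{\rm mid}$. Call a cut set *simple* if each of its pieces has the form $D(u)$ or $D(u)\setminus D(z)$, with $u\neq r$ and $z$ a proper descendant of $u$. There are $\mathcal O(m^2)$ sets of these forms.

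**Algorithm 1** (with integer parameter $b$).

1. For each set $C$ of these forms, compute the minimum $c(C)$ of $\phi_C(f)$ over the local maps $f$ that differ from $T_{\rm mid}$ at no more than $b$ nodes.
2. From the leaves upward, compute $P(u)$ for all $u$ and $Q(u)$ for $u\ne r$ by

$$P(u)=L+\sum_{v:\,T_{\rm mid}(v)=u}Q(v),$$

$$Q(u)=\min\Big\{P(u),\ c(D(u)),\ \min_{z\in D(u)\setminus\{u\}}\big[c(D(u)\setminus D(z))+P(z)\big]\Big\}.$$

3. Trace back the choices attaining $P(r)$. The nodes at which $P$ is used form a cut set $Z'$, and the minimizing local maps form $F\in\mathcal F_{Z'}$.
4. Return a tree of least regret among $T_F$ and all trees that differ from $T_{\rm mid}$ at no more than $b$ nodes.

**Theorem 2.** *Suppose that Assumption 1 holds and that $d_j(i,k)\ge\delta>0$ whenever $i\ne k$. Let $0<\epsilon\le1$ and $b=\lceil11L/(\epsilon\delta)\rceil$. Then Algorithm 1 runs in time $m^{\mathcal O(b)}$ and returns a tree $\widehat T$ with*

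$$R(\widehat T)\le\left(\tfrac53+\epsilon\right)R^*.$$

*Proof.* Steps 1 and 4 examine $m^{\mathcal O(b)}$ candidates and solve one MWDST problem for each. The other steps take polynomial time.

We first identify what Step 2 computes. Charge $L$ for each cut node and $c(C)$ for each piece. By induction from the leaves, $P(u)$ is the least total charge within $D(u)$ for a simple cut set that contains $u$. Likewise, $Q(u)$ is the least such charge when the parent of $u$ is cut. Its three terms cover the cases in which $u$ is cut, $u$ is the top of a piece with no cut node below it, and $u$ is the top of a piece $D(u)\setminus D(z)$.

By (17), the pair $(Z',F)$ therefore minimizes the score over all simple cut sets and all relaxed trees with at most $b$ changes per piece.

Now mark the nodes at which $T_{\rm rob}$ and $T_{\rm mid}$ differ, and let $t$ be their number. By (1), (3) and the optimality of $T_{\rm mid}$ for $\hat s$,

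$$R^*\ge G(T_{\rm rob},T_{\rm mid})\ge\delta t.\tag{19}$$

If $t\le b$, then Step 4 examines $T_{\rm rob}$ and the output is optimal. Assume that $t>b$.

Take the at most $t/b$ nodes given by Lemma 5. Close this set under lowest common ancestors in $T_{\rm mid}$, which at most doubles its size, and add $r$. Call the result $Z$.

At most one node of $Z$ has its parent in a given piece, since the lowest common ancestor of two such nodes would lie in that piece. Hence $Z$ is simple.

Each piece has at most $b$ marked nodes. On a piece, $T_{\rm rob}^Z$ differs from $T_{\rm mid}$ only at marked nodes; note that the root of $T_{\rm rob}$ is marked if it is not $r$. So $(Z,T_{\rm rob}^Z)$ is among the pairs over which the score was minimized, and $\Phi_{Z'}(F)\le\Phi_Z(T_{\rm rob}^Z)$.

Finally, $t>b$ and (19) give

$$\tfrac83\kappa_Z\le\frac83\left(\frac{2t}{b}+2\right)L\le\frac{32\,tL}{3b}\le\frac{32L}{3b\delta}R^*\le\epsilon R^*.$$

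Step 4 examines both $T_{\rm mid}$ and $T_F$, so Theorem 1 completes the proof. □

This applies directly to the estimates of [1]. Suppose that the network is stationary and ergodic, that it and each pair of its processes are Markov of a fixed order, and that it satisfies the minorization condition of [1, Assumption 2] with fixed constants. For a fixed alphabet, half-width $\delta$ and error probability $\rho$, [1, Theorem 2] states that $n=\mathcal O(\log m)$ samples place all directed informations in their intervals with probability at least $1-\rho$.

**Corollary 1.** *In this setting, for every fixed $\epsilon>0$, a tree with regret at most $(5/3+\epsilon)R^*$ can be found in time polynomial in $m$. With probability at least $1-\rho$, its true sum of directed informations is within $(5/3+\epsilon)R^*$ of that of the best tree.*

*Proof.* By (2), the parameter $b$ in Theorem 2 is bounded independently of $m$. The second claim holds whenever the true scenario lies in $\mathcal S$. □

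### B. A quadratic-time algorithm

For intervals, small pieces can be solved without searching over all $m$ possible parents. No lower bound on the widths is needed.

**Algorithm 2** (with integer parameter $b$).

1. Apply Lemma 5 with every node marked, and add $r$ to obtain a cut set $Z$.
2. Minimize $\phi_C$ on each piece $C$, obtaining $F\in\mathcal F_Z$.
3. Return whichever of $T_{\rm mid}$ and $T_F$ has smaller regret.

**Theorem 3.** *Let $\mathcal S$ be any product of bounded closed intervals. Algorithm 2 can be implemented in time $\mathcal O(m^2+mb^2(b+2)^b)$, and its output satisfies*

$$R(\widehat T)\le\frac53R^*+\frac83\left(\frac mb+2\right)L.$$

*In particular, in $\mathcal O(m^2)$ time one obtains*

$$\frac{R(\widehat T)}m\le\frac53\cdot\frac{R^*}m+\mathcal O\!\left(L\,\frac{\log\log m}{\log m}\right).$$

*Proof.* We have $|Z|\le m/b+1$, and $F$ minimizes $\Phi_Z$ by (17). The regret bound follows from Theorem 1. It remains to implement Step 2.

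Fix a piece $C$ and a node $j\in C$. Write $[\ell_i,u_i]$ for the interval of the edge $i\to j$, so that $g_j(i,k)=u_k-\ell_i$ for $i\ne k$. Let $k^*$ maximize $u_k$ over $V\setminus C$.

Suppose that $f(j)=i$ lies outside $C$ and is neither $k^*$ nor $T_{\rm mid}(j)$. In the MWDST problem for (18), an edge $k\to j$ within $C$ has weight $u_k-\ell_i$. The edge from the root has weight $u_{k^*}-\ell_i$, because this is at least $0=g_j(i,i)$. Every spanning tree uses exactly one of these edges. Including the second sum in (18), we see that $\phi_C(f)$ depends on $i$ only through the additive term $u_i/2-\ell_i$.

Among such $i$, it therefore suffices to keep one that minimizes this term. We also keep $k^*$, $T_{\rm mid}(j)$, and the other nodes of $C$. This leaves at most $b+2$ candidates for $f(j)$. The candidates and their root-edge weights can be found in $\mathcal O(m)$ time per node.

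Each piece then has at most $(b+2)^b$ candidate maps, and each is evaluated in $\mathcal O(b^2)$ time. For the last claim, take $b=\lfloor\log m/(2\log\log m)\rfloor$ for large $m$. □

### C. Bounded in-degree approximations

Quinn, Pinar and Kiyavash [15] extended directed trees to connected approximations with $p<m$ parents per node. In such a graph the root has no parents, every other node has a set of $p$ parents, and every node is reachable from the root. Each parent set is weighted by its directed information to the child. The definitions of Section II apply with parent sets in place of parents.

**Theorem 4.** *Under the hypotheses of Theorem 2, read with parent sets in place of parents, a connected approximation with in-degree $p$ and regret at most $(5/3+\epsilon)R^*$ can be found in time $m^{\mathcal O(pb)}$.*

*Proof.* Fix a spanning tree, rooted at $r$, inside the point-estimate graph. Use it to define depths, descendants and pieces. For each $j\ne r$, fix one parent set containing $r$, and assign it wherever Section III assigns the parent $r$.

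Say that the parent set of $j$ *enters* $X$ if $j\in X$ and some member of the set is outside $X$. Replace condition 3 for relaxed trees, and the corresponding condition for local maps, by the requirement that every nonempty subset of a piece is entered.

Sums over nodes can still be optimized by MWDST computations: give the edge $i\to j$ the best value among the parent sets of $j$ that contain $i$, as in [15]. There are at most $m^p$ parent sets per node, which gives the running time. The only argument that changes is the use of Lemma 1.

The proof of Lemma 2 shows that each nonempty $X\subseteq V\setminus\{r\}$ is entered by at least two of the parent sets of $F$ and $M$. Let $e(X)$ be the number that enter. Following [16], we shrink every parent set to a single node while preserving $e(X)\ge2$ for all such $X$.

Suppose that a parent set $U$ of $j$ has distinct members $i,k$, neither of which can be deleted. Then there are $X,Y\subseteq V\setminus\{r\}$ containing $j$ with

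$$e(X)=e(Y)=2,\qquad U\setminus X=\{i\},\qquad U\setminus Y=\{k\}.$$

Every parent set contributes at least as much to $e(X)+e(Y)$ as to $e(X\cap Y)+e(X\cup Y)$. The set $U$ contributes two to the first sum and one to the second. Hence $e(X\cap Y)+e(X\cup Y)\le3$, although both terms are at least 2. This contradiction shows that the shrinking can be completed.

Apply Lemma 1 to the resulting edges, and then restore the parent sets. This gives two connected approximations satisfying (9) and (10). The remaining proofs are unchanged. □

## V. Lower Bounds

Fixing the precision does not make the point estimates any more robust, nor does it make the problem easy. In this section, $\mathcal S$ is a product of intervals with common half-width $\delta=1/2$. All numbers can be rescaled by a common factor. For distinct parents $i,k\in V$,

$$g_j(i,k)=\hat s(k,j)-\hat s(i,j)+1,\quad g_j(i,0)=\tfrac12-\hat s(i,j),\quad g_j(0,k)=\hat s(k,j)+\tfrac12.\tag{20}$$

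**Theorem 5.** *Consider instances with $L/\delta\le5$.*

*(a) The ratio $R(T_{\rm mid})/R^*$ can be arbitrarily close to 2, with $T_{\rm mid}$ unique.*

*(b) There is a constant $\gamma>0$ for which finding a tree with regret at most $(1+\gamma)R^*$ is NP-hard.*

*Proof.* (a) Take a node $r$ and $q$ pairs $x_i,y_i$. Give estimate 1 to the edges $r\to x_i$, $r\to y_i$ and $y_i\to x_i$. Give estimate $1+\eta$ to $x_i\to y_i$, where $0<\eta\le1/2$, and estimate 0 to all other edges.

Then $T_{\rm mid}$ consists of the paths $r\to x_i\to y_i$. Comparing it with the paths $r\to y_i\to x_i$ shows that $R(T_{\rm mid})\ge q(2-\eta)$.

Now compare the star rooted at $r$ with any tree. By (20), node $r$ contributes at most $1/2$. Any other node contributes a positive amount only if the competing tree makes its partner its parent, and this happens at most once per pair. So $R^*\le q(1+\eta)+1/2$. Let $q\to\infty$ and $\eta\to0$.

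(b) We reduce from maximum independent set in cubic graphs, which is NP-hard to approximate within some constant factor [17]. Let $H$ be a cubic graph with independence number $a$. Create a node $r$, a node $x_i$ for each vertex $i$ of $H$, and a node $y_e$ for each edge $e$. Let $N$ be the number of nodes other than $r$. Then $H$ has $2N/5$ vertices, so $a\ge N/10$.

Call the edges $r\to x_i$ *strong*, and likewise $x_i\to y_e$ and $y_e\to x_i$ for $i\in e$. Strong edges have estimate 1, and all others have estimate 0.

We first bound $R^*$. Let $I$ be a maximum independent set. Let $T$ attach every $x_i$ to $r$, and every $y_e$ to some $x_i$ with $i\in e\setminus I$. Compare $T$ with any tree. By (20), node $r$ contributes at most $1/2$. Any other node contributes 1 if the competitor enters it by a strong edge outside $T$, and at most 0 otherwise.

The sets $\{x_i\}\cup\{y_e:i\in e\}$ for $i\in I$ are disjoint, and no strong edge outside $T$ enters any of them. Since the competitor has no cycle, at least one node in each set contributes at most 0. Thus

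$$R^*\le N-a+\tfrac12.\tag{21}$$

Conversely, let $T$ be any tree, and let $\Gamma$ be the directed graph of strong edges outside $T$. A *source component* is a strongly connected component of $\Gamma$ with no entering edge. One of them is $\{r\}$; let $\sigma$ be the number of others.

Choose a spanning forest of $\Gamma$ with one root in each source component, and attach the $\sigma$ other roots to $r$. Compare $T$ with this tree. By (20), each of the $N-\sigma$ forest edges contributes at least 1, and every remaining node contributes at least 0. Thus

$$R(T)\ge N-\sigma.\tag{22}$$

Each of these $\sigma$ components contains some $x_i$, because every $y_e$ has an incoming edge in $\Gamma$. Pick one $x_i$ from each. For a picked node, $r\to x_i$ is not in $\Gamma$. Hence $T(x_i)=r$, and all edges $y_e\to x_i$ with $i\in e$ are in $\Gamma$.

Suppose that two picked vertices $i,k$ were joined by an edge $e$ of $H$. At least one of $x_i\to y_e$ and $x_k\to y_e$ is in $\Gamma$, so one source component would be reachable from another, which is impossible. The picked vertices therefore form an independent set of size $\sigma$, computable from $T$ in polynomial time.

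If $R(T)\le(1+\gamma)R^*$, then (21) and (22) give

$$\sigma\ge a-\tfrac12-\gamma N\ge(1-10\gamma)a-\tfrac12.$$

Graphs of bounded size can be solved directly, so for small enough $\gamma$ finding such a tree is NP-hard by [17]. □

**Remark 1.** Two questions remain open. At fixed precision, the best attainable factor lies between $1+\gamma$ and $5/3$, and we have not determined it. Also, Algorithm 1 takes polynomial time for bounded $L/\delta$ and quasi-polynomial time when $L/\delta$ is polylogarithmic in $m$. When $L/\delta$ is unrestricted, we have not obtained a purely multiplicative factor below 2 in polynomial time; the guarantee in that case is Theorem 3.
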